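# Adaptive Mixtures Can Be Inconsistent, Even for a Mixture of Three Normals

Claude

*Autonomous unpublished manuscript*

The adaptive mixtures estimator fits a normal mixture by recursive EM with step size $1/n$ and creates new terms as observations arrive. Its consistency theorem assumes that creation carries the estimate close to a good maximum of the likelihood. This article shows that the assumption cannot be removed. Suppose that initial variances are bounded below, and that terms are created by the Mahalanobis rule at any threshold, or by any rule that creates $O(n^\kappa)$ terms, $\kappa<1$, and none at the second observation. Then there is a mixture of three normals for which, with probability arbitrarily close to 1, the estimate converges to a single normal density at $L_1$ distance nearly 2 from the truth. The resulting classifier can have error near 1 when the Bayes error is near 0. The Mahalanobis rule is also inconsistent at every threshold when initial standard deviations decrease as $n^{-\kappa}$, $0<\kappa<1$. At thresholds of one standard deviation or more, it is inconsistent under any choice of initial standard deviations that stays above such a power.

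KEY WORDS: Finite mixture models; Inconsistency; Probability density estimation; Recursive EM algorithm; Stochastic approximation.

## 1. INTRODUCTION AND SUMMARY

This article concerns the recursive density estimator of Priebe (1994). Each observation either updates the current normal mixture or becomes the center of a new term. Because the number of terms is unrestricted, one may hope that any lasting lack of fit will eventually be repaired.

Theorem 2 of Priebe (1994) gives strong $L_1$ consistency under two assumptions. Terms must be created slowly enough, and creation must move the estimate into a small neighborhood of a nearly global maximum of the likelihood. The user can arrange the first. The natural improvement would be to derive the second from the create rule itself, or to dispense with it.

No such improvement is possible. Theorem 1 shows that when initial variances are bounded below, neither a choice of threshold nor a slow creation schedule gives consistency, even within the family of normal mixtures. Theorems 2 and 3 show that the usual adaptive and decreasing choices of initial variance do not rescue the Mahalanobis rule, under the restrictions stated there.

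The examples share one mechanism. A term of small weight responds to the ratio of the true density to the current fit. A region of negligible probability can therefore attract it strongly, provided that the fit is also small there. If the ratio is below 1 in that region, then the terms it attracts lose their weight. Such a region, called a *decoy* here, can divert every term that is ever created.

Section 2 fixes the procedure and reviews related work. Section 3 states the results and reduces them to a deterministic criterion. Section 4 constructs the densities, Section 5 treats discriminant analysis, and Section 6 discusses the scope of the conclusions.

## 2. THE PROCEDURE

### 2.1 Update and Create Rules

Let $\zeta_1,\zeta_2,\ldots$ be independent with density $\alpha_0$ on the line. Write $\phi(x;\mu,v)$ for the normal density with mean $\mu$ and variance $v$, and $\phi$ for the standard one. The estimate after $n$ observations is
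$$\hat\alpha_n=\sum_{i=1}^{m_n}\pi_i\phi_i,\qquad \phi_i=\phi(\cdot\,;\mu_i,v_i).$$
The first term has initial mean $\zeta_1$ and a fixed initial standard deviation $\sigma_0^0>0$. It is called the *leading* term, and the others are called *minor* terms.

At step $n$ the observation $\zeta=\zeta_{n+1}$ arrives. Put
$$\rho_i=\frac{\pi_i\phi_i(\zeta)}{\hat\alpha_n(\zeta)},\qquad \gamma_i=\min\Big\{1,\frac{\rho_i}{n\pi_i}\Big\}.\tag{1}$$
An *update* makes the simultaneous replacements
$$\pi_i\leftarrow\pi_i+\frac{\rho_i-\pi_i}{n},\qquad \mu_i\leftarrow\mu_i+\gamma_i(\zeta-\mu_i),\qquad v_i\leftarrow v_i+\gamma_i\{(\zeta-\mu_i)^2-v_i\}.\tag{2}$$
A *creation* multiplies the old weights by $n/(n+1)$ and adds a term with weight $1/(n+1)$, mean $\zeta$, and standard deviation $\sigma_n^0$. The gains $\gamma_i$ are taken to be 0 at a creation.

These are Equations (1)–(11) of Priebe (1994), with the gain capped at 1 so that variances stay positive almost surely. The cap plays no part in Theorem 1 (see Sec. 4.1).

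Every mean lies in the convex hull of the data. The quantity $(n-1)\pi_i$ increases by $\rho_i$ at an update and does not decrease at a creation. Hence $n\pi_i\ge1/2$ for every minor term.

### 2.2 Decision Rules

The decision to create and the value $\sigma_n^0$ may depend on the past, on $\zeta_{n+1}$, and on independent randomization. Let $\mathcal F_n$ contain the first $n$ observations and the randomization used through step $n$. Two kinds of decision rule are considered.

- The *Mahalanobis rule* with threshold $T>0$ creates a term if and only if $|\zeta-\mu_i|>T\sqrt{v_i}$ for all $i$. Priebe (1994) discussed $T=1$ and $T=2$, and his worked example has $T=1$ and $\sigma_n^0=1$.
- A rule is *sparse* if $m_2=1$ and $m_n\le Kn^\kappa$ on every sample path, for constants $K<\infty$ and $\kappa<1$. It is otherwise arbitrary. The condition $m_2=1$ is also imposed in Priebe's analysis.

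A common data-driven initial variance is the *weighted average* $(\sigma_n^0)^2=\sum_i\rho_iv_i$ (see Martinez and Martinez 2002).

### 2.3 Relationship to Other Work

Adaptive mixtures were developed by Priebe and Marchette (1991, 1993) from the recursion of Titterington (1984). Later positive results use additional optimization. Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001) obtained rates for global maximizers over normal mixture sieves. Li and Barron (2000) added one term at a time but optimized each new term. Priebe and Marchette (2000) and James, Priebe, and Marchette (2001) guided the mixture by a kernel estimate.

For a fixed number of terms, Cappé and Moulines (2009) gave conditions under which online EM converges to stationary points. The closest negative result is that of Jin, Zhang, Balakrishnan, Wainwright, and Jordan (2016), who found bad local maxima of the population likelihood for mixtures of three normals. Their model has a fixed number of terms, with fixed weights and variances. Creation is meant to overcome exactly that obstacle. Here all parameters are free, and infinitely many terms may be added. No earlier inconsistency theorem for this setting seems to be available.

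Two ideas are borrowed. The function $u-1$ in Section 3.2 is the population version of the gradient function of Lindsay (1983). The argument that a recursion started late enough stays near an attractor is a lock-in argument in the sense of Borkar (2002). The new ingredients are the decoy and the simultaneous control of an unbounded number of terms.

## 3. CONVERGENCE PROPERTIES

### 3.1 Results

Let $\alpha_0^*$ be the normal density with the mean and variance of $\alpha_0$. The procedure is said to *lock* if $\|\hat\alpha_n-\alpha_0^*\|_1\to0$.

Call a density $g$ *light tailed* if it is continuously differentiable and $g+|g'|\le C\exp\{-x^2/(2s^2)\}$ for some $s^2$ smaller than the variance of $g$. Smooth densities with compact support are light tailed. So are finite normal mixtures with a common variance and at least two distinct means.

**Theorem 1.** Let $g$ be light tailed and let $\varepsilon>0$. There are a weight $0<w<\varepsilon$ and a normal density $\psi$, with mean and variance within $\varepsilon$ of those of $g$, for which $f=(1-w)g+w\psi$ has the following property. Suppose that all initial standard deviations are at least a constant $\sigma_*>0$, and that the decision rule is sparse or is the Mahalanobis rule with any $T>0$. Then for all sufficiently small $\ell>0$, the procedure applied to $\alpha_0(x)=\ell^{-1}f(x/\ell)$ locks with probability at least $1-\varepsilon$.

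Taking $g=\frac12N(-1,s^2)+\frac12N(1,s^2)$ with $s$ small gives a mixture of three normals with $\|\alpha_0-\alpha_0^*\|_1$ as close to 2 as desired.

**Theorem 2.** Consider the Mahalanobis rule with $T\ge1$, and let $\varepsilon>0$.

(a) Suppose that $\sigma_n^0\ge c_0n^{-\kappa}$ for constants $c_0>0$ and $\kappa<1$. Then there is a smooth $\alpha_0$ with compact support and $\|\alpha_0-\alpha_0^*\|_1>2-\varepsilon$ for which the procedure locks with probability at least $1-\varepsilon$.

(b) Suppose that new terms receive the weighted average variance. Then there is a smooth $\alpha_0$, bounded by a multiple of a normal density, with $\|\alpha_0-\alpha_0^*\|_1>2-\varepsilon$, for which the procedure locks with positive probability.

**Theorem 3.** Consider the Mahalanobis rule with any $T>0$, and let $\varepsilon>0$. Suppose that $c_0n^{-\kappa}\le\sigma_n^0\le s_n$, where $c_0>0$, $\kappa<1$, and $s_n$ is deterministic with $s_n\log n\to0$. Then there is a continuous $\alpha_0$ with compact support for which the procedure locks with probability at least $1-\varepsilon$.

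All of the three-term mixtures and all of the densities in Theorems 2 and 3 belong to the class $A'$ of Priebe (1994). Those with compact support belong to his class $A''$.

### 3.2 Barriers

An affine change of the data preserves both kinds of decision rule and rescales the initial standard deviations. Assume from now on that $\alpha_0$ has mean 0 and variance 1, and that
$$\nu(x):=\alpha_0(x)/\phi(x)\le Ce^{-2cx^2}\quad\text{for some }0<c\le1.\tag{3}$$
For $\theta=(\mu,v)$ with $v>0$, define
$$u(\theta)=\int\phi(x;\mu,v)\nu(x)\,dx,\qquad \Psi_\theta(x)=\phi(x;\mu,v)\big(x-\mu,\ (x-\mu)^2-v\big).$$
When $\hat\alpha_n$ is near $\phi$, the expected step of a minor term is near $n^{-1}\int\Psi_\theta\nu$. Accordingly, for a function $G(\theta)$ put
$$\mathcal DG=\nabla G\cdot\int\Psi_\theta\,\nu\,dx=v\,u_\mu G_\mu+v^2u_{\mu\mu}G_v.$$

A *barrier* is a $C^2$ function $G$ with values in $[0,1]$ and bounded first and second derivatives, equal to 1 when $v$ is at least some constant $v^*$, such that
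$$\mathcal DG\ge0\ \text{ everywhere},\qquad u\le1-2\delta\ \text{ on }\{G>0\},\tag{4}$$
for some $\delta>0$. A creation is *exceptional* if $G<1$ at the parameters of the new term.

Suppose that the decision rule is sparse with exponent $\kappa$, or is the Mahalanobis rule with
$$(\sigma_n^0)^2\ge\min\Big\{n^{-2\kappa},\ \sum_i\rho_iv_i\Big\}.\tag{5}$$
One may take $1/2\le\kappa<1$. Set $\kappa'=(1+\kappa)/2$ and $a=\min(\delta,1-\kappa')/2$. At time $n$, write $W_n=1-\pi_1$ and $y_n=(\mu_1,v_1-1)$.

**Proposition 1.** Under these assumptions, let $G$ be a barrier, and suppose that at time $N$
$$W_N+|y_N|\le N^{\kappa'-1},\qquad G=1\text{ at every minor term}.\tag{6}$$
Let $\tau$ be the first time $n>N$ at which an exceptional creation has just occurred or one of the conditions
$$W_n\le n^{-a},\qquad |y_n|\le n^{-a/4},\qquad G\ge\tfrac12\text{ at every minor term}\tag{7}$$
fails. Then
$$P(\tau<\infty\text{ and no exceptional creation occurs at }\tau\mid\mathcal F_N)\le\varepsilon_N,$$
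where $\varepsilon_N\to0$ depends only on $\alpha_0$, $G$, $\kappa$, and $K$ or $T$. On $\{\tau=\infty\}$ the procedure locks.

*Proof.* The last assertion follows from (7). For the first, condition throughout on $\mathcal F_N$, take $N$ large, and write $E_n$ for expectation given $\mathcal F_n$. Let $I_n$ indicate a creation at step $n$, and put $p_n=1\{n<\tau\}E_nI_n$. All one-step estimates below are on $\{N\le n<\tau\}$.

By (7), $|\log\{\pi_1\phi_1(x)/\phi(x)\}|\le Cn^{-a/4}(1+x^2)$. Put $\nu_n=\alpha_0/(\pi_1\phi_1)$ and $Q_n=1/\{\pi_1\phi_1(\zeta_{n+1})\}$. Then (3) gives
$$|\nu_n(x)-\nu(x)|\le Cn^{-a/4}e^{-cx^2},\qquad E_nQ_n^{1+c}=\int\nu_n\,(\pi_1\phi_1)^{-c}\,dx\le C.\tag{8}$$

*Step 1: The number of creations.* For $k\ge N$,
$$\sum_{k\le n<2k}Ep_n\le Ck^{\kappa'}.\tag{9}$$
This is immediate for a sparse rule.

For the Mahalanobis rule, (8) gives $E_n\gamma_i\le n^{-1}\int\phi_i\nu_n\le C_1/n$. Put $\eta=\min(1,T^2)/8$ and $\Delta=\min\{1,\eta/(2C_1)\}$. Let $M$ count the creations in the block of steps $k\le n<\min\{(1+\Delta)k,\tau\}$. Call a term created in this block *worn* if its gains during the rest of the block total more than $\eta$. By Markov's inequality, each is worn with conditional probability at most $1/2$.

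Consider an unworn term with initial parameters $(\mu^0,v^0)$. At every later time in the block, (2) and the Cauchy–Schwarz inequality give
$$v\ge(1-\eta)\Big\{v^0+\sum\gamma(\zeta-\mu)^2\Big\},\qquad (\mu-\mu^0)^2\le\eta\sum\gamma(\zeta-\mu)^2\le T^2v/4,$$
where the sums run over its updates so far. This term therefore prevents any later creation in the block within $T\sqrt{v^0}/4$ of $\mu^0$. It follows that at most $Ck^\kappa\log k$ unworn terms have $|\mu^0|\le\log k$ and $v^0\ge(2k)^{-2\kappa}$.

The expected number of observations in the block with $|\zeta|>\log k$ is bounded. By (5), a creation with $v^0<(2k)^{-2\kappa}$ requires $\rho_1\le2/n$. Because $\alpha_0=\nu_n\rho_1\hat\alpha_n$, this event has conditional probability at most $C/n$. Thus $EM\le\frac12EM+Ck^\kappa\log k$. A bounded number of blocks cover $[k,2k)$, which proves (9).

The next two steps use the following consequence of optional stopping. If $X_n\ge0$ and $E_nX_{n+1}\le X_n+b_n$ before $\tau$, with $b_n\ge0$, then
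$$P(\tau<\infty,\ X_\tau>1)\le X_N+\sum_{n\ge N}Eb_n.\tag{10}$$

*Step 2: The weight of the minor terms.* By (4), (7), and (8),
$$E_n(1-\rho_1)\le\sum_{i\ge2}\pi_i\int\phi_i\nu_n\le(1-\delta)W_n.\tag{11}$$
Both kinds of step satisfy $W_{n+1}\le(1-1/n)W_n+(1-\rho_1+I_n)/n$. Hence
$$E_nW_{n+1}\le(1-\delta/n)W_n+p_n/n.$$
Apply (10) with $X_n=n^aW_n$ and $b_n=2n^{a-1}p_n$. By (6) and (9), the first condition in (7) fails at $\tau$ with probability $O(N^{a+\kappa'-1})=o(1)$.

*Step 3: The leading term.* Write $y_{n+1}=y_n+(1+\xi_n)Z_n/n$, where
$$Z_n=\big(\zeta-\mu_1,\ (\zeta-\mu_1)^2-v_1\big),\qquad \xi_n=(1-I_n)\rho_1/\pi_1-1.$$
Here $E_nZ_n=-y_n+(0,\mu_1^2)$ and $E_n|Z_n|^2\le C$. Also $|\xi_n|\le1$, and $E_n\xi_n^2\le C(W_n+p_n)$ by (11). Expanding the square and using Cauchy–Schwarz yields
$$E_n|y_{n+1}|^2\le(1-1/n)|y_n|^2+C(n^{-a}+p_n)/n.$$
Apply (10) with $X_n=n^{a/2}|y_n|^2$ and $b_n=Cn^{a/2-1}(n^{-a}+p_n)$. The second condition in (7) fails at $\tau$ with probability $o(1)$.

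*Step 4: The barrier.* Let $J_n=1\{Q_n\le n^{1-c/3}\}$. By (8), $E_n(1-J_n)\le Cn^{-1-c/3}$. So with probability $1-o(1)$, $J_n=1$ for all $N\le n<\tau$.

The step of a minor term has the form $\theta'-\theta=\lambda\Psi_\theta(\zeta)/n$, with $0\le\lambda\le Q_n$. If $I_n=0$ and $\rho_1\ge1/2$, then the cap in (1) is inactive, because $n\pi_i\ge1/2$, and $\lambda=\rho_1Q_n$. Consequently
$$|\lambda J_n-Q_n|\le Q_n\min\{1,\ I_n+2(1-\rho_1)+1-J_n\}.$$
Hölder's inequality, (8), and (11) give
$$E_n|\lambda J_n-Q_n|\le C(p_n+n^{-a})^{c/(1+c)}.\tag{12}$$

The two coordinates of $\Psi_\theta$ are bounded by 1 and $\sqrt v$. Thus $|\nabla G\cdot\Psi_\theta|\le C$, however small $v$ may be. Put $D_n=J_n\{G(\theta')-G(\theta)\}$. Then
$$\big|D_n-n^{-1}\lambda J_n\nabla G\cdot\Psi_\theta(\zeta)\big|\le CJ_n(Q_n/n)^2.$$
For $v\le2v^*$ this is Taylor's theorem. For $v>2v^*$ the left side vanishes, since $J_n=1$ implies $v'\ge v^*$.

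By (4) and (8),
$$E_n\{Q_n\nabla G\cdot\Psi_\theta(\zeta)\}=\int\nabla G\cdot\Psi_\theta\,\nu_n\ge-Cn^{-a/4}.$$
Together with (12), these estimates show that
$$|D_n|\le Cn^{-c/3},\qquad E_nD_n^2\le Cn^{-1-c/3},\qquad E_nD_n\ge-e_n/n,$$
where $e_n=C\{n^{-a/4}+n^{-c/3}+(p_n+n^{-a})^{c/(1+c)}\}$. The error $e_n$ is the same for every minor term. Jensen's inequality on dyadic blocks and (9) give $\sum_{n\ge N}Ee_n/n\to0$. Hence $\sum_{n\ge N}e_n/n\le1/4$ with probability $1-o(1)$.

It remains to control the fluctuations. Freedman (1975) showed that a martingale started at 0, with increments bounded by $b$ and total conditional variance at most $V$, ever reaches $x>0$ with probability at most $\exp\{-x^2/(2bx+2V)\}$. Follow a minor term from time $s$, the larger of $N$ and its time of creation, until $\tau$. The partial sums of $D_n-E_nD_n$ reach $-1/4$ with probability at most $\exp(-s^{c/3}/C)$. At most $N$ terms have $s=N$, and at most one has any given $s>N$. These probabilities therefore sum to $o(1)$.

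Outside the events just excluded, every term that starts with $G=1$ has $G\ge1/2$ up to and including time $\tau$. ∎

### 3.3 The First Observations

Condition (6) is reached with high probability when the early terms are wide.

**Lemma 1.** Assume (3), let the rule be sparse or Mahalanobis, and let $\varepsilon>0$. For every sufficiently large $N$ there is an $S$ with the following property. If all initial standard deviations assigned by time $N$ are at least $S$, then with probability at least $1-\varepsilon$, $W_N+|y_N|\le N^{\kappa'-1}$ and every minor term retains at least half its initial variance at time $N$. For the Mahalanobis rule with $P(|\zeta_1|>T)>0$, one may also require $m_N=2$. The choices of $N$ and $S$ depend on the rule only through $\kappa$ and $K$ or $T$.

*Proof.* Fix $N$ and data with $\zeta_1\ne\zeta_2$. For large $S$ the second observation causes an update, with gain 1. The leading term then has mean $\zeta_2$ and variance $(\zeta_2-\zeta_1)^2$.

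There are finitely many possible sets of creation times. For each, let $S\to\infty$. Induction on $n$ shows, uniformly in the initial standard deviations, that the minor $\rho_i$ and $\gamma_i$ tend to 0, and that the leading term tends to the solution of the recursion with $\rho_1=1$ at every update. The variance of this limiting solution stays positive, because $(n-1)\pi_1\ge1$ makes all gains after the first less than 1. In particular, the minor terms keep half their variance. Under the Mahalanobis rule the first minor term then prevents any further creation, so $m_N\le2$. In either case it suffices to study the limiting solution when $m_n\le Kn^\kappa$.

In that solution $(n-1)W_n\le m_n-1$. Write the leading gain as $(1+\xi_n)/n$. Then $\xi_n=-1$ at a creation, and $0\le\xi_n\le m_n/\max(1,n-m_n)$ at an update. Hence $\sum_{n<N}|\xi_n|\le CN^\kappa$. The leading mean $\bar\mu_n$ and variance $\bar v_n$ satisfy
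$$n\bar\mu_{n+1}-(n-1)\bar\mu_n=\zeta_{n+1}+\xi_n(\zeta_{n+1}-\bar\mu_n),$$
$$n\bar v_{n+1}-(n-1)\bar v_n=(\zeta_{n+1}-\bar\mu_n)^2+\xi_n\{(\zeta_{n+1}-\bar\mu_n)^2-\bar v_n\},$$
with $\xi_1=0$.

By (3) and Kolmogorov's inequality, with probability tending to 1 we have $\max_{j\le N}|\zeta_j|\le\log N$, and all partial sums of $\zeta_j$ and $\zeta_j^2-1$ up to $N$ are bounded by $\sqrt N\log N$. On this event $|\bar\mu_n|\le\log N$, and $\bar v_n\le4\log^2N$ for $n\ge2$. Summing the first identity gives $|\bar\mu_n|\le CN^\kappa(\log N)/n$. Summing the second then gives $|\bar v_N-1|\le CN^{\kappa-1}\log^3N$. Thus $W_N+|y_N|=o(N^{\kappa'-1})$ in the limiting solution. The required size of $S$ is an almost surely finite function of the data, so a constant can be used at an arbitrarily small cost in probability.

Finally, without creations $(\bar\mu_n,\bar v_n)\to(0,1)$ almost surely. If $P(|\zeta_1|>T)>0$, then the Mahalanobis rule therefore creates a term by time $N$ with probability tending to 1. ∎

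## 4. CONSTRUCTION OF THE EXAMPLES

In each example, $\nu$ has a *core* at scale 1 and a decoy at a large scale $r$. The form of $\mathcal D$ is unchanged when $(x,\mu,v)$ is replaced by $(ry,r\mu,r^2v)$. These will be called the *scaled variables*. In them the core is negligible, in the following sense.

**Lemma 2.** Let $k_r$ be functions with $\|k_r\|_1\to0$ and $\sup_{|y|\ge1/4}(|k_r|+|k_r'|)\to0$. Put $U=\int\phi(y;\mu,v)k_r(y)\,dy$. Then $U\to0$ uniformly on $\{\mu^2+v\ge1\}$, and $|U_\mu|+v|U_{\mu\mu}|\to0$ uniformly on bounded parts of that set.

*Proof.* Split $k_r$ by a smooth cutoff that equals 1 on $|y|\le1/4$ and 0 on $|y|\ge1/2$. For the inner part, the kernel and its first two $\mu$ derivatives are uniformly bounded. For the outer part $k$, the three quantities are at most $\sup|k|$, $\sup|k'|$, and $\sqrt v\sup|k'|$. ∎

Fix a smooth nondecreasing function $\chi$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Theorems 1 and 2 use the same barrier. In the scaled variables it is
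$$G=\chi(V),\qquad V=v+h(\mu),\qquad h(\mu)=2(\mu-3)_+^3.\tag{13}$$
Its first two derivatives are bounded, it equals 1 if $v\ge2$ or $\mu\ge4$, and $\{G>0\}\subset\{\mu^2+v\ge1\}$. To check $\mathcal DG\ge0$, it suffices to check $\mathcal DV\ge0$ on the band $B=\{1\le V\le2\}$. On $B$ one has $\mu\le4$ and $v\le2$, and
$$v\ge\tfrac12\qquad\text{or}\qquad \mu\ge3.6\text{ and }h'(\mu)\ge2.\tag{14}$$

### 4.1 Initial Variances Bounded Below

*Proof of Theorem 1.* Standardize $g$. Fix $0<H<\min(\varepsilon,1/2)$ and put
$$\nu^d(x)=H\exp\{-(x/r-6)^2/2\}.$$
The product $\phi\nu^d$ is $w_r$ times a normal density. As $r\to\infty$, $w_r\to He^{-18}$, and the mean and variance of that density tend to 0 and 1. Choose an affine image $g_r$ of $g$ so that
$$\alpha_0=(1-w_r)g_r+\phi\nu^d$$
has mean 0 and variance 1. The affine map tends to the identity. Since $g$ is light tailed, the core $\nu^c=(1-w_r)g_r/\phi$ satisfies $\nu^c+|(\nu^c)'|\le Ce^{-c_1x^2}$, with $c_1>0$, uniformly for large $r$. Thus (3) holds, and Lemma 2 applies to $\nu^c(ry)$.

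In the scaled variables, write $u=u^d+u^c$, where
$$u^d=\frac H{\sqrt{1+v}}\exp\Big\{-\frac{(\mu-6)^2}{2(1+v)}\Big\}.$$
Lemma 2 gives $u\le1/2+o(1)$ on $\{G>0\}$. On $B$,
$$u^d_\mu=\frac{6-\mu}{1+v}\,u^d\ge\frac23u^d,\qquad u^d_{\mu\mu}=\frac{(6-\mu)^2-1-v}{(1+v)^2}\,u^d\ge\frac19u^d.$$
By (14), the decoy contributes at least $u^d/18$ to $v^{-1}\mathcal DV=h'u_\mu+vu_{\mu\mu}$.

The core contributes $o(u^d)$, uniformly on $B$. Where $v\le1/2$ this follows from Lemma 2, because that part of $B$ is bounded. Where $1/2\le v\le2$, the first two $\mu$ derivatives of $\phi(y;\mu,v)$ are bounded in absolute value by
$$C\exp\Big\{-\frac{(y-\mu)^2}{2v+1}\Big\}\le C\exp\Big\{-\frac{(\mu-6)^2}{2(1+v)}\Big\}\,e^{(y-6)^2},$$
by Cauchy–Schwarz. Integration against $\nu^c(ry)\le Ce^{-c_1r^2y^2}$ gives $O(u^d/r)$. Hence (13) is a barrier for large $r$. Fix such an $r$, and obtain $f$ by the affine map that returns $g_r$ to the original $g$.

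After the data from $\ell^{-1}f(x/\ell)$ are standardized, every initial standard deviation is at least a constant multiple of $\sigma_*/\ell$. Choose $N$ large and then $\ell$ small. Then (5) holds, Lemma 1 gives (6) with probability at least $1-\varepsilon/2$, and no creation is exceptional. Proposition 1 completes the proof. ∎

The cap in (1) is never used on the event just constructed, which includes $J_n=1$ for all $n\ge N$. This is clear for the leading term, for all terms before time $N$, and for terms with $(n-1)\pi_i\ge1$. Any other term began with $(n-1)\pi_i\ge2/3$, so its past gains total at most $1/2$. It retains half its initial variance, and its next gain is at most $Q_n/n<1$. Theorem 1 therefore holds for the recursion exactly as published.

### 4.2 Data-Driven Initial Variances

*Proof of Theorem 2.* Here the core is placed where the Mahalanobis rule cannot create. Let $d$ be smooth, with $0\le d(y)\le e^{-y^2}/2$, zero for $y\le11/2$, and positive on $(11/2,6]$. For part (a), give it compact support. For part (b), take it positive for all $y>11/2$. Put $\nu^d(x)=d(x/r)$ and $w_j=\int x^j\phi\nu^d\,dx$. As $r\to\infty$, $w_0,w_1,w_2\to0$, and $w_2>w_0$.

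Let $\alpha_0=(1-w_0)g+\phi\nu^d$. This is standardized if $g$ has mean $M_1=-w_1/(1-w_0)$ and second moment $M_2=(1-w_2)/(1-w_0)<1$. Take a smooth symmetric density, positive at 0, with support in $[-b,b]$ and variance $b_1^2$. Put $x_0=(M_2-b_1^2)^{1/2}$, and let $g$ be the mixture of its translates to $\pm x_0$ with weights $(1\pm M_1/x_0)/2$. For large $r$ and then small $b$, this $g$ has the required moments and compact support in $(-1,1)$, and $\|\alpha_0-\phi\|_1>2-\varepsilon$.

Condition (3) holds. The scaled core has support in $|y|\le1/r$ and integral $O(1/r)$, whatever the value of $b$. Lemma 2 again gives $u\le1/2+o(1)$ on $\{G>0\}$. On $B$,
$$\mathcal DV=\int\phi(y;\mu,v)\big[(y-\mu)^2-v+h'(\mu)(y-\mu)\big]\nu(ry)\,dy.$$
On the decoy the bracket is at least $1/4$. The decoy therefore contributes at least $c_2\phi(6;\mu,v)$, with $c_2>0$ independent of $r$.

On the core the bracket is nonnegative if $\mu\le-2$, and bounded if $\mu\ge-2$. In the latter case $\phi(y;\mu,v)\le C\phi(6;\mu,v)$. This follows by compactness when $v\ge1/2$. Otherwise it follows from (14), since $\mu$ is then closer to 6 than to the core. Thus $\mathcal DV\ge(c_2-C/r)\phi(6;\mu,v)$, and (13) is a barrier for large $r$.

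Since $T\ge1$, condition (7) with $N$ large puts the whole core within $T$ standard deviations of the leading mean. Every new term is then centered in the decoy, where $G=1$ for all variances. No exceptional creation is possible.

For (a), choose $N$ large and then shrink the scale of the density. Condition (5) and the hypothesis of Lemma 1 hold in standardized units, and Proposition 1 applies.

For (b), condition (5) is automatic, and it suffices to reach (6) with positive probability. Choose $N$ large, and shrink the scale until the first term has standardized variance at least $N$. Consider the data
$$\zeta_1=x_0+\{(1-x_0^2)N\}^{1/2},\qquad \zeta_j=(-1)^jx_0\quad(2\le j\le N).$$
The density is positive at each of these points, and the second observation causes an update. As long as no term has been created, for $n\ge2$ the mean $\bar\mu_n$ is 0 or $x_0/(n-1)$, and
$$x_0^2\le(\zeta_{n+1}-\bar\mu_n)^2\le x_0^2+\frac3{n-1}<\frac{(1-x_0^2)N+(n-2)x_0^2}{n-1}\le\bar v_n.$$
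So no term is created, and $|y_N|=O(N^{-1}\log N)$. The same holds on a neighborhood of these data, which has positive probability. ∎

### 4.3 Decreasing Initial Variances

*Proof of Theorem 3.* The barrier must now hold both very wide terms and very narrow ones. Let $\omega$ be a smooth even function with compact support and values in $[0,1]$, equal to 1 on $[-1,1]$. Put $\alpha_0=\phi\nu$, where
$$\nu(x)=q(x/r)\,\omega(x/R)+k(x),\qquad q(y)=1-\eta-\eta e^{-|y|}.$$
Here $k$ is a linear combination of two fixed smooth even functions supported in $[-T/4,T/4]$, whose vectors of moments against $\phi$ and $x^2\phi$ are linearly independent. Its coefficients are chosen so that $\int\phi\nu=\int x^2\phi\nu=1$. For large $R$ they are $O(\eta)$, uniformly in $r$. Fix $\eta>0$ small enough that $\nu\ge0$. Then $\alpha_0$ is a continuous standardized density with compact support.

In the unscaled variables define
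$$G=1-(1-G_1)(1-G_2G_3),$$
$$G_1=\chi\{(\mu^2+v)/r^2\},\qquad G_2=\chi(3|\mu|/T),\qquad G_3=1-\chi(v/v_0).$$
The constants $r$, $R$, and $v_0$ are chosen in that order. The function $G$ has bounded derivatives, and
$$\mathcal DG=(1-G_2G_3)\mathcal DG_1+(1-G_1)(G_3\mathcal DG_2+G_2\mathcal DG_3).\tag{15}$$

In the scaled variables, $q$ contributes $\operatorname{cov}\{Y^2,q(Y)\}$ to $\mathcal D(\mu^2+v)$, where $Y\sim N(\mu,v)$. This is positive, because $q$ is strictly increasing in $|y|$. After division by $v$, it extends continuously to $v=0$, $\mu\neq0$, with value $2\mu q'(\mu)>0$. The quotient therefore has a positive lower bound on $\{1\le\mu^2+v\le2\}$. The contribution of $k$ to the quotient tends to 0 as $r\to\infty$, by Lemma 2. The effect of the cutoff tends to 0 as $R\to\infty$. Fix $r$, and then $R>\max(2r,T)$, so that $\mathcal DG_1\ge0$ and $u\le1-\eta/2$ on $\{G_1>0\}$.

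Return to the unscaled variables. On $T/3\le|\mu|\le\sqrt2\,r$ one has $\mu\nu'(\mu)>0$ and $\nu''(\mu)<0$. Moreover, $u_\mu\to\nu'$ and $u_{\mu\mu}\to\nu''$ uniformly there as $v\to0$. For small $v_0$, the second summand in (15) is therefore nonnegative. Also $u\le1-\eta/2$ when $|\mu|\ge T/3$ and $v\le2v_0$, since such $\mu$ are separated from the support of $k$. Thus $G$ is a barrier. It equals 1 if $v\ge2r^2$, and also if $|\mu|\ge2T/3$ and $v\le v_0$.

It remains to exclude creations of intermediate width. Shrink the density by a factor $\ell$ and work in standardized units. Fix $N$ large. For small $\ell$, Lemma 1 shows that with probability at least $1-\varepsilon/3$, condition (6) holds and there is a minor term with standard deviation at least $b/\ell$, where $b=c_0N^{-\kappa}/2$.

This term prevents creation for a long time. At step $n$ its standard deviation decreases by at most $\gamma_i\sqrt{v_i}\le Q_n/n$. Let $N_1=\lceil e^{t/\ell}\rceil$ for a constant $t>0$. By (8), the expected total decrease before $\min(\tau,N_1)$ is at most $Ct/\ell$ for small $\ell$. Choose $t$ so small that the decrease exceeds $b/(2\ell)$ with probability at most $\varepsilon/3$. Outside this event, and for small $\ell$, the whole support of $\alpha_0$ stays within $T$ standard deviations of the term's mean. No creation then occurs at a step $N\le n<\min(\tau,N_1)$.

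At a step $N_1\le n<\tau$, a new term has standard deviation at most $s_n/\ell\le(s_n\log n)/t$. This is below $\sqrt{v_0}$ when $\ell$ is small. By (7) and the Mahalanobis rule, its mean satisfies $|\mu|\ge2T/3$. The creation is not exceptional, and Proposition 1, with $\varepsilon_N\le\varepsilon/3$, completes the proof. ∎

## 5. APPLICATION TO DISCRIMINANT ANALYSIS

Consider two classes with equal prior probabilities. Each class density is estimated from its own sample, and a new observation is assigned to the class with the larger estimate. Theorem 3 of Priebe (1994) gives asymptotic Bayes optimality under the assumptions of his consistency theorem. Without them, the classifier can be wrong almost all of the time.

**Theorem 4.** Let the procedure be as in Theorem 1, and let $\varepsilon>0$. There are two class densities, each a mixture of three normals, with Bayes error below $\varepsilon$ and the following property. With probability at least $1-\varepsilon$, the misclassification probability converges to a limit above $1-\varepsilon$ as both sample sizes increase.

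*Proof.* Take $g=(1-p)N(1,s^2)+pN(-2/p,s^2)$ with $p$ and $s$ small. Its mean is $-1-p$. Theorem 1, applied with a small tolerance, gives a three-term mixture $f$ that is close to $g$ in $L_1$ and has negative mean. Give class 0 the density $\ell^{-1}f(x/\ell)$, and give class 1 its mirror image. The Bayes error is arbitrarily small, because the four points $\pm1,\pm2/p$ are distinct.

The hypotheses of Theorem 1 are invariant under reflection, so for small $\ell$ both procedures lock with probability at least $1-\varepsilon$. The two limits have equal variances and opposite means, and the class 0 limit is the larger exactly when $x<0$. By $L_1$ convergence, the decision regions converge in measure on bounded sets to these half-lines. The misclassification probability therefore tends to $\int_0^\infty f$, which is arbitrarily close to 1. ∎

## 6. CONCLUSIONS

An unlimited supply of new terms does not make recursive EM consistent. The assumption that creation leads to a good maximum is essential in the theory of adaptive mixtures. The published create rule does not ensure it, even for a mixture of three normals and however slowly terms are added.

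The results are asymptotic. The constructions use a very small scale relative to the first initial standard deviation, and they do not measure how often the method fails in ordinary use. They concern the step size $1/n$ only. They leave open the Mahalanobis rule with $T<1$ when initial variances are weighted averages or decrease very slowly. They also do not apply to rules that create arbitrarily narrow terms throughout the support regardless of Mahalanobis distance. The proofs suggest that this is the appropriate modification, since it places new terms directly where the density is underestimated.
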